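\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\doec}{\mathsf{doec}}
\newcommand{\idoec}{\mathsf{idoec}}
\newcommand{\Cov}{\mathsf{Coverage}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\off}{\mathrm{Reg_{off}}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}

\title{Questioning the Monster: An Interactive Complexity Measure\\
for Offline-Oracle Efficient Contextual Bandits}
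\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a reduction, Probed Estimation to Decisions (PE2D), from stochastic
contextual bandits to offline regression. Its regret is controlled by the value
of a $k$-query game on a single context, the Interactive Decision-Offline
Estimation Coefficient (IDOEC). It makes $O(k(\log\log T)^2)$ oracle calls in $T$
rounds. Up to logarithmic factors, the guarantee recovers the DOEC bound of
\citet{qz}, and it applies to classes where that bound is vacuous. Let the oracle
have squared error $L/n$ on $n$ samples. For rewards concave in a
$d$-dimensional action, PE2D has regret $\tO(d^3\sqrt{TL})$ with $\tO(d)$ calls,
whereas the DOEC bound can be linear in $T$ already for $d=2$. For classes with
Decision-Estimation Coefficient at most $D/\gamma$ and per-context metric entropy
$H$, it has regret $\tO(\sqrt{DHTL})$ with $\tO(H)$ calls, where the previous
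reduction made $T$ calls. We also show that IDOEC lower bounds the regret of
deterministic black-box reductions, for every reward class.
\end{abstract}

\section{Introduction and Related Work}

In a stochastic contextual bandit, a learner repeatedly sees a random context,
picks an action, and observes the reward of that action alone. A practical way to
learn is to fit the mean reward with a regression oracle and to explore around
the fit. With an \emph{online} oracle, the E2D algorithm has regret governed by
the Decision-Estimation Coefficient (DEC) \citep{fr20,fkqr}. An \emph{offline}
oracle only has to be accurate on iid data, so it is easier to supply.
Reductions that call it rarely were found for finite action sets \citep{sx} and
per-context linear rewards \citep{xz}. \citet{qz} unified these in the OE2D
algorithm. Their main theorem bounds its regret by the Decision-Offline
Estimation Coefficient (DOEC), using $O(\log T)$ calls, or $O(\log\log T)$ for a
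known horizon. To our knowledge this is the best general guarantee with few
offline calls. It leaves two questions open.
\begin{itemize}
\item \emph{What measures the cost of reducing to offline regression?} A small
DOEC requires one design from which the value of every benchmark can be
estimated. This is more than is needed to find a good action. \citet{qz} ask
whether a large DOEC forces large regret.
\item \emph{Does a small DEC suffice when offline calls are few?} \citet{qz}
bound DEC by DOEC, but not conversely. E2D.Off \citep{fhqr} attains a DEC bound
with an offline oracle. However, it calls the oracle in every round and loses a
factor $\sqrt{\log|\F|}$, where $\F$ is the whole regression class.
\end{itemize}

\noindent Our results address both questions. Below, the oracle has squared error
at most $L/n$ on $n$ samples.
\begin{itemize}
\item We introduce IDOEC (Definition~\ref{def:idoec}) and the algorithm PE2D,
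whose regret bound has IDOEC in place of DOEC (Theorem~\ref{thm:main}).
\item We prove a lower bound in terms of IDOEC for every class
(Theorem~\ref{thm:lower}). Consequently, PE2D matches any regret rate $T^\alpha$,
$\alpha\ge1/2$, that a deterministic black-box reduction attains with
polylogarithmically many calls, up to polylogarithmic factors
(Corollary~\ref{cor:universal}).
\item We bound IDOEC by DOEC (Theorem~\ref{thm:doec}). The converse fails: for
concave rewards we obtain regret $\tO(d^3\sqrt{TL})$ (Theorem~\ref{thm:concave}),
while the DOEC bound can be at least $T$ under every tuning
(Proposition~\ref{prop:sep}). So a large DOEC does not force large regret.
\item We bound IDOEC by DEC, with a number of queries proportional to the metric
entropy $H$ of the class at a \emph{single} context (Theorem~\ref{thm:dec}).
Compared with E2D.Off, the number of calls drops from $T$ to $\tO(H)$, and
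$\sqrt{\log|\F|}$ drops to $\sqrt H$. Both dependences on $H$ are necessary for
deterministic black-box reductions (Proposition~\ref{prop:tree}).
\end{itemize}
Appendix~\ref{app:related} covers further related work and the origins of our
techniques.

\section{Preliminaries}

\paragraph{Basic Notations}
Let $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. We write $\co$ for the convex hull
and $\Delta(\A)$ for the distributions on the action space $\A$. For
$g:\A\to\RR$ and $p\in\Delta(\A)$, let $g(p)=\E_{a\sim p}[g(a)]$ and
$\|g\|_p^2=\E_{a\sim p}[g(a)^2]$. The notation $\tO$ hides polylogarithmic
factors in $T$.

\paragraph{Basic Assumptions}
Contexts are iid, and $\E_x$ is the expectation over a fresh context. The mean
reward $f^*$ belongs to a class $\F$ of functions $\mathcal X\times\A\to[0,1]$.
Write $f_x=f(x,\cdot)$ and $\F_x=\{f_x:f\in\F\}$. The learner knows $\F_x$; any
known superset may be used instead. The horizon $T$ is known; otherwise the
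doubling trick applies, at the cost of a factor $O(\log T)$. Choices made per
context are assumed measurable in $x$, which is automatic for countable
$\mathcal X$.

\paragraph{Main Performance Measure: Regret}
Fix a benchmark set $\Lambda\subseteq\Delta(\A)$. \emph{Standard regret} takes
$\Lambda$ to be the point masses. If $\pi_t:\mathcal X\to\Delta(\A)$ is the
policy of round $t$, define
\[
R_g(p)=\Big(\sup_{\lambda\in\Lambda}g(\lambda)-g(p)\Big)_+,
\qquad
\Regret(T)=\sum_{t=1}^T\E_x\big[R_{f^*_x}(\pi_t(x))\big].
\]
The positive part has no effect on $\co(\Lambda)$, where OE2D plays. Elsewhere it
makes our upper bounds stronger. We omit $\Lambda$ from the notation.

\paragraph{Regression Oracles}
Given $n$ iid samples collected by a policy $\pi$, the offline oracle returns
$\hat f\in\F$ such that $\E_x\|\hat f_x-f^*_x\|^2_{\pi(x)}\le\off(n,\delta')$
with probability at least $1-\delta'$. We fix $\delta\in(0,1)$ and a number
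$L\ge1$ with
\[
\off(n,\delta/T)\le L/n\qquad\text{for all }n\le T.
\]
For least squares over a finite class with bounded rewards,
$L=O(\log(|\F|T/\delta))$. Slower rates are covered by letting $L$ grow with $T$.

\paragraph{DEC and DOEC}
For a class $\G$ of functions $\A\to[0,1]$, define
\begin{align*}
\dec_\beta(\G)&=\sup_{\bar g\in\co(\G)}\ \inf_{p\in\Delta(\A)}\
 \sup_{g\in\G,\,\lambda\in\Lambda}
 \big[g(\lambda)-g(p)-\beta\|g-\bar g\|_p^2\big],\\
\Cov_\eps(p,\lambda)&=\sup_{g,g'\in\G}
 \frac{(g(\lambda)-g'(\lambda))^2}{\eps+\|g-g'\|_p^2},\\
\doec_{\beta,\eps}(\G)&=\sup_{\hat g\in\G}\ \min_{p\in\co(\Lambda)}\
 \sup_{\lambda\in\Lambda}
 \big[\hat g(\lambda)-\hat g(p)+\beta^{-1}\Cov_\eps(p,\lambda)\big].
\end{align*}
We use the DEC with references in $\co(\G)$, which E2D needs when its oracle
aggregates predictors \citep{fkqr}. A minimizer $p$ in the last line is an
\emph{exploitative F-design} for $\hat g$. Like \citet{qz}, we take the minimum
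to be attained. For epochs ending at $\tau_1<\dots<\tau_M$, with
$\tau_{M-1}<T\le\tau_M$, their Theorem~1 bounds the regret of OE2D by $\tO$ of
\begin{equation}\label{eq:qz}
\tau_1+\max_{m\ge2}\frac{\tau_m}{\gamma_m}
\Big(\max_{n}\gamma_n\E_x[\doec_{\gamma_n,\eps_n}(\F_x)]
+\max_{n\ge2}\gamma_n^2\big(\off(\tau_{n-1}/2,\delta_n)+\eps_{n-1}\big)\Big).
\end{equation}
Here $\delta_n=\delta/(n(n+1))$, and the term $n=1$ is read as the limit
$\gamma_1\to0$. Their relaxed DOEC can only increase \eqref{eq:qz}.

\paragraph{Running Examples}
\begin{enumerate}
\item \emph{Bounded DOEC:} $\doec_{\beta,\eps}(\F_x)\le D/\beta$ for all
$\beta,\eps>0$. \citet{qz} prove this for finite action sets, per-context
generalized linear rewards and $h$-smoothed regret, with $D=|\A|$, $\kappa^2d$
and $1/h$ respectively.
\item \emph{Concave rewards:} $\A\subset\RR^d$ is a convex body, every function
in $\F_x$ is concave, and regret is standard. We assume neither smoothness nor a
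Lipschitz bound.
\item \emph{Bounded DEC:} $\dec_\beta(\F_x)\le D/\beta$ for all $\beta>0$, and
$\ln\mathcal N(\F_x,1/(2T))\le H$. Here $\mathcal N(\G,\eps)$ is the least size
of a subset of $\G$ that $\eps$-covers $\G$ in the supremum norm.
\end{enumerate}
Throughout, $D,H\ge1$.

\section{The PE2D contextual bandit algorithm and its guarantees}
\label{sec:main}

Consider one context, with reward function $g$. A regret budget of $\gamma$ pays
for about $\gamma/R_g(p)$ samples from a distribution $p$. These give an estimate
with squared error about $R_g(p)/\gamma$ under $p$. Our complexity measure asks
how good a distribution can be found from $k$ estimates of this quality.

\paragraph{Interactive DOEC: a New Complexity Measure}
A \emph{$k$-query strategy} for $\G$ chooses queries
$p_1,\dots,p_k\in\Delta(\A)$ and receives an answer $y_i\in\G$ after each. The
query $p_i$ is a deterministic function of $y_1,\dots,y_{i-1}$.

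\begin{definition}[IDOEC]\label{def:idoec}
For $u\ge0$, an answer $y$ to a query $p$ is \emph{$u$-accurate} for $g$ if
\[
\|y-g\|_p^2\le u\,\big(R_g(p)+u\big).
\]
A transcript $(p_i,y_i)_{i\in[k]}$ is \emph{$\gamma$-admissible} for $g$ if each
$y_i$ is $u_i$-accurate, for some $u_1,\dots,u_k$ with
$\frac1k\sum_iu_i\le1/\gamma$. A strategy \emph{certifies $V$ at scale $\gamma$}
if $\min_{i\in[k]}R_g(p_i)\le V$ for every $g\in\G$ and every transcript of the
strategy that is $\gamma$-admissible for $g$. We define $\idoec_{\gamma,k}(\G)$
as the infimum of the values that $k$-query strategies certify at scale $\gamma$.
\end{definition}

Only one query has to be good, and the strategy need not know which. The other
queries may have arbitrary regret. The algorithm must therefore make bad queries
affordable, identify a good one, and cope with contexts on which the oracle is
much less accurate than average.

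\paragraph{The Algorithm}
PE2D (Algorithm~\ref{alg:main}) keeps an incumbent distribution $q$ for each
context. The subroutine \textsc{Probe} mixes each query into $q$ with a small
weight. It raises the weight as fast as the latest estimate permits, up to an
inverse-gap limit. The oracle's accuracy at a given context is unknown, so
strategies for all scales $2,4,\dots,\gamma$ run side by side and share oracle
calls.

\begin{algorithm}[t]
\caption{PE2D: Probed Estimation to Decisions (written for a context $x$)}
\label{alg:main}
\textbf{Input:} $T$, $k$, $\gamma=2^J$, a function $D(\cdot)\ge1$, and for each
$j\in[J]$ a $k$-query strategy for $\F_x$ that certifies $D(x)2^{-j}$ at scale
$2^j$.

Set $S=2+\lfloor\log_2J\rfloor$, $b=\lceil T/(2kJS\gamma)\rceil$ and
$N_m=\gamma\,2^{-\lfloor J2^{1-m}\rfloor}$. Let $q\in\Lambda$ be arbitrary.

\textbf{For} phase $m=1,\dots,S$, stopping once $T$ rounds have been played:
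\begin{enumerate}\itemsep0pt
\item Restart the $J$ strategies. For $i=1,\dots,k$, let $\Pc_i$ be the list of
their $i$-th queries, and answer all of them with
$y_i=\textsc{Probe}(\Pc_i,q,N_m)$.
\item Let $\Pc$ be the concatenation of $\Pc_1,\dots,\Pc_k$, and let
$y=\textsc{Probe}(\Pc,q,N_m)$.
\item Replace $q$ by a maximizer of $y(p)$ over $p\in\Pc\cup\{q\}$.
\end{enumerate}
\textbf{Subroutine} $\textsc{Probe}(\Pc,q,N)$: Set $\eta=D(x)/N$, and
$\alpha_1(p)=1/(2N)$ for $p\in\Pc$. \textbf{For} $s=1,\dots,S$:
\begin{enumerate}\itemsep0pt
\item Play $\pi_s=\frac1{|\Pc|}\sum_{p\in\Pc}
\big[\alpha_s(p)\,p+(1-\alpha_s(p))\,q\big]$ for an epoch of $|\Pc|bN$ rounds.
\item Call the oracle on this epoch's data to get $\hat f$, and set
$\hat g_s=\hat f_x$.
\item Set $\alpha_{s+1}(p)=\min\big\{\sqrt{\alpha_s(p)/2},\
\eta/(\hat g_s(q)-\hat g_s(p))_+\big\}$, where $\eta/0=\infty$.
\end{enumerate}
\textbf{Return} $\hat g_S$.
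\end{algorithm}

Lists are counted with repetitions, so epoch lengths do not depend on $x$. The
learner stores the oracle's outputs. When $x_t$ arrives, it replays
Algorithm~\ref{alg:main} at $x=x_t$ from these outputs and samples from the
current $\pi_s$. Each epoch thus uses one fixed policy, and its data are iid
given the past.

\begin{theorem}\label{thm:main}
Let $k,J\ge1$ be integers, $\gamma=2^J$ and $S=2+\lfloor\log_2J\rfloor$. Let
\[
D(x)\ \ge\ 1+\max_{j\in[J]}\,2^j\,\idoec_{2^j,k}(\F_x)\qquad\text{for all }x.
\]
Then PE2D makes at most $(k+1)S^2$ oracle calls, and with probability at least
$1-\delta$,
\[
\Regret(T)\ \le\ 15S\Big(\frac{T\,\E_x[D(x)]}{\gamma}+3JS^2\,\gamma kL\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:tuned}
Let $D\ge1$. Suppose $1+\gamma\,\idoec_{\gamma,k}(\F_x)\le D$ for all $x$ and all
$2\le\gamma\le2\min\{T,\sqrt{DT/(kL)}\}$. Then PE2D has regret
$\tO(\sqrt{kDTL})$ with $O(k(\log\log T)^2)$ oracle calls.
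\end{corollary}

The corollary is trivial if $kDL\ge T$. Otherwise, apply Theorem~\ref{thm:main}
with the power of two $\gamma$ in $(\sqrt{DT/(kL)},2\sqrt{DT/(kL)}]$. The factor
hidden in the regret is $\sqrt{\log T}$ times a power of $\log\log T$ if $\gamma$
is tuned further, but we will not track it.

\paragraph{Proof Idea of Theorem~\ref{thm:main}.}
Following \citet{qz}, we argue on each context and average at the end.
\textsc{Probe} costs about $D(x)/N$ per round more than the incumbent. Its
answers have the form of accuracy in Definition~\ref{def:idoec}, with $u$ linear
in the oracle's error at $x$ (Lemma~\ref{lem:probe}). If all queries of a phase
have regret at least $\rho$, the strategy at scale about $D(x)/\rho$ has failed.
Its transcript was then inadmissible, which bounds $\rho$ by a concave function
of the oracle's error (Lemma~\ref{lem:phase}). Such a bound survives averaging
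over $x$. Details are in Appendix~\ref{app:upper}.

\paragraph{Lower Bounds}
Consider a single context with class $\G$ and true reward $g$. A
\emph{deterministic black-box reduction}, or \emph{reduction} for short, chooses
its action distributions $\pi_t$ and its call times as deterministic functions of
the oracle's earlier answers. FALCON \citep{sx}, OE2D and PE2D have this form. An
answer $\hat g\in\G$ given after round $t$ is \emph{valid} if
$\sum_{s\le t}\|\hat g-g\|_{\pi_s}^2\le L$. A valid answer has error at most
$L/n$ on any $n$ past rounds, so reuse of data is allowed. The \emph{worst-case
regret} is the supremum over $g\in\G$ and over valid answers.

\begin{theorem}\label{thm:lower}
If $\idoec_{\gamma,k}(\G)>k/\gamma$, then every reduction making fewer than $k$
oracle calls has worst-case regret at least
$\min\{T\cdot\idoec_{\gamma,k}(\G),\ \gamma L/(8k)\}$.
\end{theorem}

\begin{corollary}\label{cor:universal}
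Let $D_0\ge1$. Suppose that for each $x$ and each horizon $T'\le T$, some
reduction with fewer than $k$ calls has worst-case regret at most
$\sqrt{D_0T'L}$ on $\F_x$. Then PE2D has regret $\tO(k\sqrt{D_0TL})$ on the
contextual problem, with $O(k(\log\log T)^2)$ calls.
\end{corollary}

Since $D_0$ may depend on $T$, this covers every rate $T^\alpha$ with
$\alpha\ge1/2$. Both results are proved in Appendix~\ref{app:lower}.

\section{Query Strategies Certifying Low IDOEC}\label{sec:strategies}

Our first strategy always queries the exploitative F-design of the latest answer.

\begin{theorem}\label{thm:doec}
Let $\gamma\ge2$ and $\eps>0$.
\begin{enumerate}
\item[(a)] If $k\ge2+\log_2\gamma$ and $0<\beta\le\gamma/(400k)$, then
$\idoec_{\gamma,k}(\G)\le4\,\doec_{\beta,\eps}(\G)+800\beta\eps+1/\beta$.
\item[(b)] Suppose $\doec_{\beta,\eps}(\G)\le D/\beta$ for all $\beta\le\gamma$,
where $D\ge\max\{1,\gamma^2\eps\}$. If $k\ge1+\log_2\log_2\gamma$, then
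$\idoec_{\gamma,k}(\G)\le800kD/\gamma$.
\end{enumerate}
\end{theorem}

Take $k=J+2$, $\beta_j=2^j/(400k)$ and any $\eps_j>0$. For $\gamma$ at most
polynomial in $T$, part (a) and Theorem~\ref{thm:main} give
\[
\Regret(T)\le\tO\Big(\frac T\gamma\Big(1+\max_{j\in[J]}
\big\{\beta_j\E_x[\doec_{\beta_j,\eps_j}(\F_x)]+\beta_j^2\eps_j\big\}\Big)
+\gamma L\Big).
\]
Apart from the additive $1$, this is \eqref{eq:qz} for geometric schedules and
oracle error $L/n$. In Example~1, part (b) and Corollary~\ref{cor:tuned} give
regret $\tO(\sqrt{DTL})$ with $O((\log\log T)^3)$ calls. OE2D needs only
$O(\log\log T)$ calls there, so our gain lies in other classes.

\subsection{Bounding IDOEC beyond DOEC: optimization without coverage}

A strategy can discard a region without estimating the rewards inside it. For
concave rewards, a center-of-gravity method does this.

\begin{theorem}\label{thm:concave}
Let $\G$ consist of concave functions from a convex body $\A\subset\RR^d$ to
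$[0,1]$, and let regret be standard. There is a universal constant $C$ such that
for $\gamma\ge2$ and $k\ge6d\ln(4\gamma)$,
\[
\idoec_{\gamma,k}(\G)\le Ckd^4\ln(d\gamma)/\gamma.
\]
Hence in Example~2, PE2D has regret $\tO(d^3\sqrt{TL})$ with $\tO(d)$ oracle
calls.
\end{theorem}

We know of no earlier $\mathrm{poly}(d)\sqrt{TL}$ guarantee for this example with
an offline oracle. It cannot be obtained from \eqref{eq:qz}.

\begin{proposition}\label{prop:sep}
For every $T\ge3$ there is a set $\G_0$ of $T+1$ concave functions from the unit
disc in $\RR^2$ to $[0,1]$ with the following property. If $\F_x\supseteq\G_0$
for all $x$, regret is standard, and $\off(n,\cdot)\ge1/T$ for $n\le T$, then
\eqref{eq:qz} is at least $T$ for every choice of $(\tau_m,\gamma_m,\eps_m)_m$.
\end{proposition}

The proofs for this section are in Appendix~\ref{app:strategies}.

\section{Connecting IDOEC to the Decision-Estimation Coefficient}\label{sec:dec}

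With enough queries, IDOEC is bounded by the coefficient that governs online
oracles.

\begin{theorem}\label{thm:dec}
For every class $\G$, every $\gamma>0$ and every integer
$k>9\ln\mathcal N(\G,1/\gamma)$,
\[
\idoec_{\gamma,k}(\G)\le2\,\big(\dec_{\gamma/400}(\G)\big)_++202/\gamma.
\]
Hence in Example~3, PE2D has regret $\tO(\sqrt{DHTL})$ with
$O(H(\log\log T)^2)$ oracle calls.
\end{theorem}

The conversion behind E2D.Off has online error $O(L\log|\F|)$ \citep{fhqr}, which
gives regret $\tO(\sqrt{DTL\log|\F|})$ with $T$ calls. The entropy of $\F_x$
never exceeds $\ln|\F|$, and it does not depend on how rewards vary with the
context. For example, let $f(x,a)=g_{\theta(x)}(a)$ for a Lipschitz
parametrization by a bounded subset of $\RR^r$. Then $H=\tO(r)$, however rich the
class of maps $\theta(\cdot)$ is. The remaining dependence on $H$ cannot be
removed.

\begin{proposition}\label{prop:tree}
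Let $H\ge4$ be an integer and $T\ge HL$. There are two classes of $2^H$ reward
functions, each with $\dec_\beta\le22/\beta$ for all $\beta>0$ under standard
regret, such that:
\begin{enumerate}
\item[(a)] on the first, every reduction has worst-case regret at least
$\sqrt{HTL}/6$, however many calls it makes;
\item[(b)] on the second, every reduction with fewer than
$H/\lceil\log_2T\rceil-1$ calls has worst-case regret at least $T/4$.
\end{enumerate}
\end{proposition}

Both statements of this section are proved in Appendix~\ref{app:dec}.

\section{Conclusion}

A query game on a single context controls, from above and below, the regret of
black-box reductions that call an offline oracle rarely. Three limitations
remain. Our lower bounds concern deterministic black-box reductions and are not
information-theoretic. Corollary~\ref{cor:universal} loses a factor $k$, which
matters when calls are many. Finally, we bound oracle calls and not running time:
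the strategy of Theorem~\ref{thm:doec} solves $k$ design problems, that of
Theorem~\ref{thm:concave} computes integrals exactly, and that of
Theorem~\ref{thm:dec} enumerates a cover of $\F_x$. We also do not know the best
power of $d$ for concave rewards.

\appendix

\section{Additional Related Work}\label{app:related}

\paragraph{Contextual Bandits with Regression Oracles}
Table~\ref{tab:comp} compares general offline reductions. Recent work extends the
coverage approach to partial monitoring \citep{bqjz}, analyzes policy
optimization with offline oracles and finitely many actions \citep{lm,attias},
reduces oracle calls in reinforcement learning \citep{hqs}, and proves
first-order bounds for large action spaces with online oracles \citep{yqz}.

\begin{table}[h]\centering
\begin{tabular}{llll}\toprule
Setting & Algorithm & Regret, up to logarithms & Oracle calls\\\midrule
Bounded DOEC & OE2D & $\sqrt{DTL}$ & $O(\log\log T)$\\
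 & PE2D & $\sqrt{DTL}$ & $O((\log\log T)^3)$\\\midrule
Concave rewards & OE2D & bound \eqref{eq:qz} can be $\ge T$ & any schedule\\
 & PE2D & $d^3\sqrt{TL}$ & $\tO(d)$\\\midrule
Bounded DEC & E2D.Off & $\sqrt{DTL\log|\F|}$ & $T$\\
 & PE2D & $\sqrt{DTLH}$ & $O(H(\log\log T)^2)$\\\bottomrule
\end{tabular}
\caption{Guarantees with an offline oracle and a known horizon.}\label{tab:comp}
\end{table}

\paragraph{Learning from Inexact Queries}
Definition~\ref{def:idoec} is related to the constrained DEC \citep{fgh} and to
the statistical-query model of \citet{cr}, which has a fixed tolerance. In our
game the tolerance grows with the regret of the query, and this is what turns a
search guarantee into a regret guarantee. Our lower-bound model follows
\citet{fhqr}, who show that online estimation from an offline oracle must lose an
entropy factor. Proposition~\ref{prop:tree}(a) is a regret analogue.

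\paragraph{Techniques}
The per-context analysis comes from \citet{qz}; see also \citet{no}.
Lemma~\ref{lem:step} adapts the regret-concentration argument of \citet{sx} and
\citet{qz}. Inverse-gap weights are due to \citet{al}, and square-root schedules
appear in \citet{cds}. Theorem~\ref{thm:dec} uses weighted majority \citep{lw}.
For Theorem~\ref{thm:concave}, Gaussian quadratic surrogates and the stability of
their Hessians come from non-contextual convex bandits
\citep{ble,lg21,lg23,fhlm}. Cutting methods with noisy values appear in
\citet{lg21} and \citet{carp}. We prove the versions we need, since our errors
are adversarial and bounded only in mean square.

\section{Proofs for Section~\ref{sec:main} Part 1: Regret Analysis for PE2D}
\label{app:upper}

The strategies required by Algorithm~\ref{alg:main} exist because
$D(x)2^{-j}>\idoec_{2^j,k}(\F_x)$. Since $2^{S-1}>J$, the schedule satisfies
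\begin{equation}\label{eq:schedule}
1=N_1\le\dots\le N_S=\gamma,\qquad N_{m}^2\le2\gamma N_{m-1}.
\end{equation}
Phase $m$ has $2kJSbN_m$ rounds and $(k+1)S$ calls. Phase $S$ alone is long
enough to reach the horizon, and there are at most $(k+1)S^2$ calls in total.

\subsection{Favorable Event}
Fix $x$, and write $g=f^*_x$, $R=R_g$ and $D=D(x)$. For a completed epoch $s$ of
$\textsc{Probe}(\Pc,q,N)$, put
\[
z_s=|\Pc|\,N\,\|\hat g_s-g\|_{\pi_s}^2,\qquad z_0=0.
\]
For a completed run of \textsc{Probe}, put $Z=\sum_{s=1}^Sz_s$. These are
functions of $x$. An epoch has $|\Pc|bN$ rounds, and at most $T$ epochs are
completed. By a union bound, with probability at least $1-\delta$ all completed
epochs and runs satisfy
\begin{equation}\label{eq:event}
\E_x[z_s]\le L/b,\qquad\E_x[Z]\le\zeta:=SL/b.
\end{equation}

\subsection{Per-Context Analysis}
The next two lemmas hold for arbitrary oracle outputs in $\F$.

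\begin{lemma}\label{lem:probe}
In $\textsc{Probe}(\Pc,q,N)$ with $1\le N\le\gamma$, let $\Gamma(p)=g(q)-g(p)$.
\begin{enumerate}
\item[(a)] In every epoch, $R(\pi_s)\le R(q)+\frac32\eta+\frac12z_{s-1}$.
\item[(b)] If the run is completed, then with $u=4Z/D$, every
$p\in\Pc\cup\{q\}$ satisfies
\[
\|\hat g_S-g\|_p^2\le u\max\{\eta,\Gamma(p),u\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $p\in\Pc$. Write $\alpha_s=\alpha_s(p)$, $\Gamma=\Gamma(p)$ and
$\hat\Gamma_s=\hat g_s(q)-\hat g_s(p)$. By induction, $0<\alpha_s\le1/2$. Keeping
only the term of $\pi_s$ that belongs to $p$ gives
\begin{equation}\label{eq:one}
\alpha_s\|\hat g_s-g\|_p^2+\tfrac12\|\hat g_s-g\|_q^2\le z_s/N.
\end{equation}
By Cauchy--Schwarz and $1/\alpha_s+2\le2/\alpha_s$,
\begin{equation}\label{eq:gap}
|\hat\Gamma_s-\Gamma|\le\|\hat g_s-g\|_p+\|\hat g_s-g\|_q
\le\sqrt{2z_s/(N\alpha_s)}.
\end{equation}

(a) We have $\alpha_1\Gamma\le1/N\le\eta$. The two entries of the minimum
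defining $\alpha_{s+1}$, together with \eqref{eq:gap}, give
\[
\alpha_{s+1}\Gamma
\le\alpha_{s+1}\hat\Gamma_s+\sqrt{\alpha_s/2}\,|\hat\Gamma_s-\Gamma|
\le\eta+\sqrt{z_s/N}\le\tfrac32\eta+\tfrac12z_s.
\]
The claim follows because $g(q)-g(\pi_s)$ is the average of
$\alpha_s(p)\Gamma(p)$ over $\Pc$.

(b) Note that $z_s/N\le u\eta/4$. For $q$, the claim follows from
\eqref{eq:one}. For $p\in\Pc$, put $w_s=1/(2\alpha_s)$ and
$A=\max\{\eta,\Gamma,u\}/\eta\ge1$. By \eqref{eq:gap},
$(\hat\Gamma_s)_+\le\Gamma_++\sqrt{u\eta w_s}\le\eta(A+\sqrt{Aw_s})$. Therefore
\[
w_{s+1}=\max\Big\{\sqrt{w_s},\ \frac{(\hat\Gamma_s)_+}{2\eta}\Big\}
\le\sqrt{A\max\{A,w_s\}}.
\]
So $\omega_s=\max\{1,w_s/A\}$ satisfies $\omega_{s+1}\le\sqrt{\omega_s}$. Since
$\omega_1\le N\le2^J$ and $2^{S-1}>J$, we get $\omega_S\le2$, and hence
$1/\alpha_S\le4A$. Now \eqref{eq:one} gives $\|\hat g_S-g\|_p^2\le u\eta A$.
\end{proof}

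\begin{lemma}\label{lem:phase}
Consider a completed phase with $N=N_m$. Let $\bar Z$ be the average of $Z$ over
its first $k$ runs of \textsc{Probe}, and let $Z'$ belong to its last run. The new
incumbent $q'$ satisfies
\[
R(q')\le D/\gamma+8\bar Z+\sqrt{8\bar ZD/N}+16Z'+4\sqrt{Z'D/N}.
\]
\end{lemma}

\begin{proof}
Let $p^\circ$ maximize $g$ among the old incumbent $q$ and all $kJ$ queries. Put
$\rho=R(p^\circ)$ and $\xi=g(p^\circ)-g(q')\ge0$. Then $R(q')\le\rho+\xi$.

\emph{Bounding $\rho$.} Suppose $\rho>D/\gamma$. Since $\rho\le1\le D$, some
$j\in[J]$ has $D2^{-j}<\rho\le2D2^{-j}$. Since $R(q)\ge\rho>0$, we have
$g(q)<\sup_\lambda g(\lambda)$, so $\Gamma(p)\le R(p)$ for all $p$. Put
$\theta=\max\{1,\eta/\rho\}$. Every query $p$ has $R(p)\ge\rho$, and hence
$\max\{\eta,\Gamma(p)\}\le\theta R(p)$.

Let $u_i$ be the value of $u$ in the $i$-th run. By Lemma~\ref{lem:probe}(b),
$y_i$ is a $\theta u_i$-accurate answer to every query in $\Pc_i$. All queries of
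strategy $j$ have regret above the value $D2^{-j}$ that it certifies. So its
transcript is not $2^j$-admissible, and
\[
\frac{4\theta\bar Z}{D}=\frac1k\sum_{i=1}^k\theta u_i>2^{-j}\ge\frac{\rho}{2D}.
\]
Thus $\rho<8\theta\bar Z$, which means $\rho<8\bar Z$ or $\rho^2<8\bar Z\eta$. In
all cases, $\rho\le D/\gamma+8\bar Z+\sqrt{8\bar ZD/N}$.

\emph{Bounding $\xi$.} We have $y(q')\ge y(p^\circ)$, $\Gamma(p^\circ)\le0$ and
$\Gamma(q')\le\xi$. With $u=4Z'/D$, Lemma~\ref{lem:probe}(b) gives
\[
\xi\le\|y-g\|_{p^\circ}+\|y-g\|_{q'}\le2\sqrt{u\max\{\eta,\xi,u\}}.
\]
Checking the three cases of the maximum yields
$\xi\le\max\{2\sqrt{u\eta},4u\}$. Since $D\ge1$, this is at most
$4\sqrt{Z'D/N}+16Z'$.
\end{proof}

\subsection{Concluding the Regret Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $T<2kJS\gamma$, the claimed bound exceeds $T$. Otherwise $b\le T/(kJS\gamma)$,
so phase $m$ has at most $2TN_m/\gamma$ rounds. Assume \eqref{eq:event} and put
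$\bar D=\E_x[D(x)]$. By Lemma~\ref{lem:phase} and Cauchy--Schwarz, the incumbent
used in phase $m\ge2$ satisfies
\[
\E_x[R(q)]\le\frac{\bar D}{\gamma}+24\zeta+7\sqrt{\frac{\zeta\bar D}{N_{m-1}}}
\le24\zeta+\frac{\bar D+10\sqrt{\gamma\zeta\bar D}}{N_m}
\le24\zeta+\frac{6\bar D+5\gamma\zeta}{N_m}.
\]
The second step uses \eqref{eq:schedule}, and the third uses AM--GM. By
Lemma~\ref{lem:probe}(a), each round of phase $m$ contributes at most
\[
25\zeta+\frac{7.5\,\bar D+5\gamma\zeta}{N_m}
\]
to the regret. This uses only epochs completed before that round. It also holds
for $m=1$, because $N_1=1\le\bar D$. Summing over the $S\ge2$ phases,
\[
\Regret(T)\le25T\zeta+S\Big(\frac{15T\bar D}{\gamma}+10T\zeta\Big)
\le\frac{15ST\bar D}{\gamma}+22.5\,ST\zeta.
\]
Finally, $T\zeta=SLT/b\le2kJS^2\gamma L$.
\end{proof}

\section{Proofs for Section~\ref{sec:main} Part 2: Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
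Fix a reduction with fewer than $k$ calls. Calls before the first round get a
fixed answer, and calls with no round between them get the same answer. The calls
then split the horizon into at most $k$ nonempty segments. The length $n_i$ of
segment $i$ and its average action distribution $p_i$ are determined by the
earlier answers.

Define a $k$-query strategy by simulating the reduction. Query $p_i$. On
receiving $y_i$, pass the reduction an answer $\hat g_i\in\G$, chosen by a fixed
rule, such that
\begin{equation}\label{eq:fit}
\sum_{l\le i}n_l\|\hat g_i-y_l\|_{p_l}^2\le L/4.
\end{equation}
If there is no such answer, pass a fixed element of $\G$. After the horizon, make
fixed queries and set $n_i=0$.

Let $k/\gamma\le V<\idoec_{\gamma,k}(\G)$. The strategy does not certify $V$. So
there are $g\in\G$ and a transcript, $\gamma$-admissible for $g$, with
$R_g(p_i)>V$ for all $i$. Since $u_i\le k/\gamma<R_g(p_i)$, we have
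$\|y_i-g\|_{p_i}^2\le2u_iR_g(p_i)$. Put $B=\gamma L/(8k)$. If $n_lR_g(p_l)\le B$
for all $l\le i$, then
\[
\sum_{l\le i}n_l\|g-y_l\|_{p_l}^2\le2B\sum_{l\le i}u_l\le L/4.
\]
In that case $g$ itself solves \eqref{eq:fit}, so the chosen $\hat g_i$ does too.
The triangle inequality gives $\sum_{l\le i}n_l\|\hat g_i-g\|_{p_l}^2\le L$. Thus
$\hat g_i$ is valid.

By convexity of $R_g$, segment $i$ has regret at least $n_iR_g(p_i)$. If all
these products are at most $B$, all answers are valid and the regret is at least
$TV$. Otherwise, take the first $i$ with $n_iR_g(p_i)>B$. Use the valid answers
$\hat g_1,\dots,\hat g_{i-1}$, and answer $g$ afterwards. The regret then exceeds
$B$. Let $V$ increase to $\idoec_{\gamma,k}(\G)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
We apply Corollary~\ref{cor:tuned} with $D=17kD_0$. Fix $x$ and
$\gamma\le2\sqrt{17D_0T/L}$, and write $I=\idoec_{\gamma,k}(\F_x)\le1$. It
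suffices to show $\gamma I\le16kD_0$, so we may assume $I>k/\gamma$. Put
$T'=\lfloor\gamma^2L/(128k^2D_0)\rfloor\le T$. If $T'=0$, then
$\gamma\le16kD_0$ and we are done. Otherwise, some reduction has worst-case
regret at most $\sqrt{D_0T'L}<\gamma L/(8k)$ at horizon $T'$.
Theorem~\ref{thm:lower} forces $T'I\le\sqrt{D_0T'L}$. Since
$T'\ge\gamma^2L/(256k^2D_0)$, this gives $I\le16kD_0/\gamma$.
\end{proof}

\section{Proofs for Section~\ref{sec:strategies}}\label{app:strategies}

In a $\gamma$-admissible transcript, every answer is $u$-accurate for all
$u\ge k/\gamma$. This appendix uses no other consequence of admissibility.

\subsection{Proof of Theorem~\ref{thm:doec}}
Fix the true $g\in\G$. Call $\hat g\in\G$ \emph{$E$-calibrated} if
$|R_{\hat g}(\lambda)-R_g(\lambda)|\le\frac12R_g(\lambda)+E$ for all
$\lambda\in\Lambda$. Both regrets are affine on $\co(\Lambda)$, so the inequality
extends to $\co(\Lambda)$. Every element of $\G$ is $1$-calibrated.

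\begin{lemma}\label{lem:step}
Suppose $\hat g$ is $W/2$-calibrated, $\doec_{\beta,\eps}(\G)\le W/2$, $u\le W$
and $\eps\le uW$. Let $p$ be the exploitative F-design for $\hat g$ with
parameters $\beta,\eps$. Then $R_g(p)\le2W$, and every $u$-accurate answer
$y\in\G$ to $p$ is $(4\sqrt{\beta u}+6\beta u)W$-calibrated.
\end{lemma}

\begin{proof}
For all $\lambda\in\Lambda$, the design satisfies
$R_{\hat g}(p)-R_{\hat g}(\lambda)+\Cov_\eps(p,\lambda)/\beta\le W/2$. Letting
$R_{\hat g}(\lambda)\to0$ gives $R_{\hat g}(p)\le W/2$, so calibration gives
$R_g(p)\le2W$. Hence $\eps+\|y-g\|_p^2\le4uW$. Also,
\[
\Cov_\eps(p,\lambda)\le\beta\big(W/2+R_{\hat g}(\lambda)\big)
\le\beta\big(W+\tfrac32R_g(\lambda)\big).
\]
By the definition of coverage and AM--GM, with $c=(2\sqrt{\beta u}+3\beta u)W$,
\[
|y(\lambda)-g(\lambda)|
\le\sqrt{4\beta uW\big(W+\tfrac32R_g(\lambda)\big)}\le c+\tfrac12R_g(\lambda).
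\]
This implies $|\sup_\Lambda y-\sup_\Lambda g|\le c$. Adding the two bounds shows
that $y$ is $2c$-calibrated.
\end{proof}

Fix any $y_0\in\G$, and let $p_i$ be the design for $y_{i-1}$ with parameters
$\beta_i,\eps$. In each part we choose numbers $W_i\ge W_*$ with $W_1\ge2$. We
show by induction that $y_{i-1}$ is $W_i/2$-calibrated. Lemma~\ref{lem:step} then
gives $R_g(p_k)\le2W_k$.

(a) Take $\beta_i=\beta$, $u=1/(400\beta)\ge k/\gamma$, and
\[
W_*=\max\{2\,\doec_{\beta,\eps}(\G),\ u,\ \eps/u\},\qquad
W_i=\max\{W_*,2^{2-i}\}.
\]
The lemma applies with $W=W_i$ and shows that $y_i$ is $0.22W_i$-calibrated.
Since $0.22W_i\le W_{i+1}/2$, the induction continues. Finally
$2^{2-k}\le1/\gamma\le u$, so $W_k=W_*$, and $2W_*$ is at most the claimed bound.

(b) Take $u=k/\gamma$, and
\[
W_*=200Du,\qquad W_1=\max\{2,W_*\},\qquad W_{i+1}=\sqrt{W_*W_i},\qquad
\beta_i=2D/W_i\le\gamma.
\]
Then $\doec_{\beta_i,\eps}(\G)\le W_i/2$, $u\le W_i$ and
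$\eps\le Du^2\le uW_i$. Since $\beta_iu=W_*/(100W_i)$, the lemma shows that $y_i$
is $E$-calibrated with $E=0.4\sqrt{W_*W_i}+0.06W_*\le W_{i+1}/2$. Finally
$W_k/W_*\le\gamma^{2^{1-k}}\le2$, so $R_g(p_k)\le4W_*=800kD/\gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:concave}}
We use three classical facts. Let $a$ be uniform on a bounded convex set
$K\subset\RR^d$ with nonempty interior, and suppose $a$ has mean zero and identity
covariance.
\begin{itemize}
\item[(F1)] $\{|a|\le1\}\subseteq K\subseteq\{|a|\le d+1\}$
\citep[Theorem~4.1]{kls}.
\item[(F2)] $\Pr(\langle v,a\rangle\ge0)\ge1/e$ for every $v$ \citep{gru}.
\item[(F3)] For a unit vector $w$, the density of $\langle w,a\rangle$ is at most
$1$ \citep[Lemma~5.5]{lv}.
\end{itemize}
For universal constants $C_0,C_1\ge2$ to be chosen, set
\[
\ell=C_1\ln(d\gamma),\qquad\sigma=\frac1{40000\,d\sqrt\ell},\qquad
t=6400\sigma^2,\qquad V=\frac{C_0kd^4\ell}{\gamma}.
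\]
We construct a strategy that certifies $V$. We may assume $V<1$. Let $X$ be a
standard Gaussian vector in $\RR^d$.

\paragraph{The strategy.}
Maintain a convex set $K$, initially $\A$. In each step, choose affine
coordinates in which the uniform distribution on $K$ has mean zero and identity
covariance. Query the law $p$ of $\sigma X\,\mathbf 1\{|\sigma X|\le1/2\}$, which
is supported in $K$ by (F1). Given the answer $y$, let $\tilde y(a)=-y(a)$ for
$|a|\le1/2$, and $\tilde y(a)=0$ otherwise. Put
$\hat v=\E[\tilde y(\sigma X)X]/\sigma$. Let $\hat M$ be the Frobenius projection
of $\E[\tilde y(\sigma X)(XX^\top-I)]/\sigma^2$ onto the positive semidefinite
cone. Replace $K$ by the convex set $K\cap\{\hat Q<0\}$, where
\[
\hat Q(a)=\langle\hat v,a\rangle+\tfrac t4\,a^\top\hat Ma-2\sigma^2\tr\hat M.
\]
If $K$ ever has empty interior, the remaining queries are arbitrary.

\paragraph{Step 1: each cut removes a sixth of the volume.}
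Write $\hat M=\sum_i\mu_iw_iw_i^\top$ with orthonormal $w_i$ and $\mu_i\ge0$. By
(F3), $\Pr(|\langle w_i,a\rangle|<1/20)\le1/10$. By Markov's inequality, with
probability at least $4/5$ the indices with $|\langle w_i,a\rangle|\ge1/20$ carry
at least half of $\tr\hat M$. Then $a^\top\hat Ma\ge\tr\hat M/800$, so
$\frac t4a^\top\hat Ma\ge2\sigma^2\tr\hat M$. With (F2), this gives
$\Pr(\hat Q(a)\ge0)\ge1/e-1/5>1/6$.

\paragraph{Step 2: a quadratic lower bound on the gap.}
Let $h=\sup g-g$, a convex function with values in $[0,1]$. Define
$\bar h(a)=\inf_{a'\in\A}[h(a')+2|a-a'|]$ on $\RR^d$. This function is convex,
nonnegative and $2$-Lipschitz, and $\bar h\le h$ on $\A$. By (F1), subgradients of
$h$ on $\{|a|\le1/2\}$ have norm at most $2$, so $\bar h=h$ there. Put
$F(z)=\E[\bar h(z+\sigma X)]$, $v=\nabla F(0)$ and $M=\nabla^2F(0)$. Let $Q$ be
defined like $\hat Q$, with $v,M$ in place of $\hat v,\hat M$.

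We first show that, with $\tau=4e^{-\ell}/\sigma$,
\begin{equation}\label{eq:harnack}
\nabla^2F(z)\preceq2\nabla^2F(z')+\tau I
\qquad\text{whenever }|z-z'|\le\sigma/(3\sqrt\ell).
\end{equation}
Fix a unit vector $w$ and let $\psi(z)=w^\top\nabla^2F(z)w$. Gaussian integration
by parts gives
$\psi(z)=\E[\partial_w\bar h(z+\sigma X)\langle w,X\rangle]/\sigma\le2/\sigma$.
Moreover, $\psi$ is the Gaussian convolution of the nonnegative measure
$\partial_w^2\bar h$. Hence $\psi(z)e^{|z|^2/(2\sigma^2)}$ is a Laplace transform,
and it is log-convex by H\"older's inequality. Write $z=(1-\theta)z'+\theta z''$
with $\theta=1/(3\ell)$. Log-convexity gives
\[
\psi(z)\le\psi(z')^{1-\theta}(2/\sigma)^\theta e^{|z-z'|^2/(2\theta\sigma^2)}
\le\max\{\psi(z'),2e^{-\ell}/\sigma\}\,e^{1/3+1/6},
\]
which proves \eqref{eq:harnack}.

Now take $a\in K$ and $z=ta$. Then $|a|\le2d$ and $|z|\le\sigma/(3\sqrt\ell)$.
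Average the tangent inequality for $\bar h$ at the point $z+\sigma X$, and
integrate by parts:
\[
h(a)\ge\bar h(a)\ge F(z)+\langle\nabla F(z),a-z\rangle-\sigma^2\tr\nabla^2F(z).
\]
By convexity, $F(z)\ge F(0)+\langle v,z\rangle$. By \eqref{eq:harnack},
$\tr\nabla^2F(z)\le2\tr M+d\tau$. By \eqref{eq:harnack} again and $t\le1/2$,
\[
\langle\nabla F(z)-v,a-z\rangle=(1-t)\int_0^ta^\top\nabla^2F(sa)\,a\,ds
\ge\tfrac t4a^\top Ma-\tau|a|^2.
\]
Combining these bounds,
\begin{equation}\label{eq:minorant}
h(a)\ge F(0)+Q(a)-5d^2\tau\qquad\text{for all }a\in K.
\end{equation}

\paragraph{Step 3: estimating $Q$.}
Gaussian concentration gives $\Pr(|\sigma X|>1/2)\le e^{-4\ell}$. In particular,
$F(0)\ge R_g(p)-e^{-4\ell}$. The function $r=\tilde y-(\bar h-\sup g)$ equals
$g-y$ on $\{|a|\le1/2\}$. Elsewhere $|r(a)|\le1+2|a|$. By Cauchy--Schwarz on the
tail event,
\[
\eps_0:=\E[r(\sigma X)^2]^{1/2}\le\|y-g\|_p+O(e^{-\ell}).
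\]
We have $v=\E[\bar h(\sigma X)X]/\sigma$ and
$M=\E[\bar h(\sigma X)(XX^\top-I)]/\sigma^2$. Both are unchanged when a constant
is added to $\bar h$. For a unit vector $w$ and a symmetric matrix $B$ of unit
Frobenius norm, $\langle w,X\rangle$ has variance $1$ and $X^\top BX$ has variance
$2$. Cauchy--Schwarz therefore gives $|\hat v-v|\le\eps_0/\sigma$ and
$\|\hat M-M\|_F\le\sqrt2\,\eps_0/\sigma^2$. Here the projection cannot increase the
distance to $M\succeq0$. Hence $|\hat Q-Q|=O(d^2\sqrt\ell\,\eps_0)$ on $K$. With
\eqref{eq:minorant}, for a universal $C_2$ independent of $C_0$ and $C_1$,
\begin{equation}\label{eq:cut}
\hat Q(a)\le h(a)-R_g(p)+C_2d^2\sqrt\ell\,\|y-g\|_p+C_2d^3\sqrt\ell\,e^{-\ell}
\qquad\text{for all }a\in K.
\end{equation}
Choose $C_1$ so that the last term is at most $1/(4\gamma)\le V/4$, and take
$C_0\ge32C_2^2$.

\paragraph{Step 4: good actions are never cut.}
Let $\A^*=\{h\le V/2\}$. If $h(a_0)\le V/4$, then $\A^*$ contains
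$a_0+\frac V4(\A-a_0)$ by convexity. So
$\mathrm{vol}(\A^*)\ge(4\gamma)^{-d}\mathrm{vol}(\A)$.

Suppose a $\gamma$-admissible transcript has $R_g(p_i)>V$ for all $i$. Since
$k/\gamma\le V$, every step satisfies
\[
\|y-g\|_p^2\le\frac{2k}{\gamma}R_g(p)\le\frac{2R_g(p)^2}{C_0d^4\ell}.
\]
For $a\in\A^*\cap K$, inequality \eqref{eq:cut} now gives
$\hat Q(a)\le\frac34(V-R_g(p))<0$. By induction, $\A^*\subseteq K$ throughout.
Step~1 then gives $(4\gamma)^{-d}\le(5/6)^k<e^{-k/6}$. This contradicts
$k\ge6d\ln(4\gamma)$, so the strategy certifies $V$.

The regret bound follows from Corollary~\ref{cor:tuned} with
$k=\lceil6d\ln(8T)\rceil$ and $D=O(kd^4\ln(2dT))$. (It is trivial if $d>T$.) \qed

\subsection{Proof of Proposition~\ref{prop:sep}}
Let $\theta_1,\dots,\theta_T$ be equally spaced unit vectors and $c=\cos(\pi/T)$.
The caps $\{a:\langle\theta_i,a\rangle>c\}$ of the disc are disjoint. Let $\G_0$
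consist of $g_0\equiv1$ and the concave functions
$g_i(a)=1-(\langle\theta_i,a\rangle-c)_+/(1-c)$.

Any $p$ gives some cap $i$ mass at most $1/T$. The pair $(g_0,g_i)$ then shows
that the coverage of the point mass at $\theta_i$ is at least $1/(\eps+1/T)$.
Taking $\hat g=g_0$, we get $\beta\,\doec_{\beta,\eps}(\F_x)\ge1/(\eps+1/T)$ for
all $\beta>0$, and hence also as $\beta\to0$.

If $M=1$, then $\tau_1\ge T$. Otherwise, with $\eps=\eps_{M-1}$, the bound
\eqref{eq:qz} is at least
\[
\frac T{\gamma_M}\Big(\frac1{\eps+1/T}+\gamma_M^2\big(\eps+1/T\big)\Big),
\]
which is at least $2T$ by AM--GM. \qed

\section{Proofs for Section~\ref{sec:dec}}\label{app:dec}

\subsection{Proof of Theorem~\ref{thm:dec}}
Let $\G_0\subseteq\G$ be a smallest $1/\gamma$-cover, let $\beta=\gamma/400$, and
put $\mathrm{gap}_h(p)=\sup_{\lambda\in\Lambda}h(\lambda)-h(p)$. Since $\G_0$ is
finite, the minimax theorem gives, for any $\bar g:\A\to[0,1]$,
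\begin{equation}\label{eq:minimax}
\inf_p\max_{h\in\G_0}\big[\mathrm{gap}_h(p)-\beta\|h-\bar g\|_p^2\big]
=\max_{\nu\in\Delta(\G_0)}\inf_p
\E_{h\sim\nu}\big[\mathrm{gap}_h(p)-\beta\|h-\bar g\|_p^2\big]
\le\dec_\beta(\G).
\end{equation}
For the inequality, replace $\bar g$ by the mean of $\nu$. The mean lies in
$\co(\G)$ and minimizes the expected squared distance.

\paragraph{The strategy.}
Give each $h\in\G_0$ weight $1$. In each step, let $\mu$ be the normalized
weights, and let $\bar g(a)$ be the smallest median of $h(a)$ under $h\sim\mu$.
Query a $p$ that attains the left side of \eqref{eq:minimax} up to $1/\gamma$. On
receiving $y$, double the weight of every member of
\[
U=\big\{h\in\G_0:\ \|h-y\|_p<\tfrac12\|\bar g-y\|_p\big\}.
\]

\paragraph{The total weight grows slowly.}
For each $a$, the functions $h$ with $|h(a)-y(a)|\ge|\bar g(a)-y(a)|$ have
$\mu$-mass at least $1/2$. At least $\mu(U)-1/2$ of this mass lies in $U$.
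Integrating over $a\sim p$,
\[
\big(\mu(U)-\tfrac12\big)\|\bar g-y\|_p^2\le\sum_{h\in U}\mu(h)\|h-y\|_p^2
\le\tfrac14\mu(U)\|\bar g-y\|_p^2.
\]
If $U$ is nonempty then $\|\bar g-y\|_p>0$, so $\mu(U)\le2/3$. The final total
weight is therefore at most $|\G_0|(5/3)^k$.

\paragraph{The weight near the truth grows quickly.}
Suppose a transcript is $\gamma$-admissible for $g$, and every query has regret
above $2(\dec_\beta(\G))_++202/\gamma$. Let $g_0\in\G_0$ be within $1/\gamma$ of
$g$. At least $0.9k$ steps have $u_i\le10/\gamma$. In such a step, with
$R=R_g(p)>202/\gamma$,
\[
\|y-g_0\|_p^2\le\frac{20}\gamma\Big(R+\frac{10}\gamma\Big)+\frac2{\gamma^2}
\le\frac{21R}\gamma.
\]
The choice of $p$ gives
$R-2/\gamma\le\mathrm{gap}_{g_0}(p)
\le\dec_\beta(\G)+1/\gamma+\beta\|g_0-\bar g\|_p^2$. Hence
\[
\|g_0-\bar g\|_p^2\ge\frac R{2\beta}=\frac{200R}\gamma>9\|y-g_0\|_p^2.
\]
By the triangle inequality, $\|\bar g-y\|_p>2\|g_0-y\|_p$, so $g_0\in U$.

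Thus $2^{0.9k}\le|\G_0|(5/3)^k$. Since $0.9\ln2-\ln(5/3)>1/9$, this contradicts
$k>9\ln|\G_0|$. The regret bound follows from Corollary~\ref{cor:tuned} with
$k=\lfloor9H\rfloor+1$, because
$1+\gamma\,\idoec_{\gamma,k}(\F_x)\le800D+203$ for $\gamma\le2T$. \qed

\subsection{Proof of Proposition~\ref{prop:tree}}
The actions are the nodes of a complete binary tree of height $H$. Fix
$0<\eta\le1/2$. For each leaf $l$, let $g_l$ equal $2\eta$ at $l$, $\eta$ at the
proper ancestors of $l$, and $0$ elsewhere.

\paragraph{The DEC is small.}
As in \eqref{eq:minimax},
\[
\dec_\beta\le\max_\nu\min_a
\big\{\E_{l\sim\nu}[2\eta-g_l(a)]-\beta\,\mathrm{Var}_{l\sim\nu}(g_l(a))\big\}.
\]
Given $\nu$, take a deepest node whose subtree has mass $\rho\ge1/2$. If it is a
leaf, its expected gap is $2\eta(1-\rho)$ and its variance is
$4\eta^2\rho(1-\rho)\ge2\eta^2(1-\rho)$. Otherwise its heavier child has subtree
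mass in $[1/4,1/2)$. That child has expected gap at most $2\eta$ and variance at
least $3\eta^2/16$. In both cases the gap is at most $11/\eta$ times the variance.
So $\dec_\beta\le0$ for $\beta\ge11/\eta$, and $\dec_\beta\le2\eta\le22/\beta$
otherwise.

\paragraph{The oracle.}
Let $W(v)$ be the total probability that the rounds so far have placed on proper
descendants of $v$, and put $w=L/(4\eta^2)$. The oracle keeps a node $v$,
initially the root. At each call, and once more after round $T$, it repeats the
following while $W(v)>w$: move $v$ to the child with smaller $W$. Each move at
least halves $W(v)$. At a call it then answers $g_{l'}$, for any leaf $l'$ in the
subtree of $v$.

The true reward is $g_l$, for a leaf $l$ in the subtree of the final $v$. The
reduction depends only on the answers, so this leaf can be fixed in advance. At
any call, $g_l$ and $g_{l'}$ differ by at most $2\eta$, and only on proper
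descendants of the current $v$. The cumulative error is thus at most
$4\eta^2w=L$, so all answers are valid.

If fewer than $H$ moves occur, the final $v$ is not a leaf. Then $l$ has received
total probability at most $w$. Every other action has gap at least $\eta$, so the
regret is at least $\eta(T-w)$.

(a) Take $\eta=\sqrt{HL/(8T)}$, so that $w=2T/H\le T/2$. Each move lowers $W(v)$
by more than $w/2$, and each round raises it by at most $1$. Hence there are fewer
than $2T/w=H$ moves, and the regret is at least $\eta T/2\ge\sqrt{HTL}/6$.

(b) Take $\eta=1/2$, so that $1\le w=L\le T/4$. Each call, and the final update,
causes at most $\lceil\log_2T\rceil$ moves. Hence there are fewer than $H$ moves,
and the regret is at least $(T-L)/2\ge T/4$. \qed

\end{document}
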